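# Cooperative Online Learning with Hidden Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative online learning when the feedback graph changes adversarially and is never disclosed, so that each agent only sees the losses in the neighborhood of the action it plays. For a single learner, such side observations are known to be useless in the worst case. We show that communication makes them useful, and we determine exactly how many agents this takes. Suppose the graphs are undirected with independence number at most $\alpha\ge2$. Fewer than $\alpha$ agents cannot improve on the bandit rate. Any connected network of at least $\alpha$ agents can achieve regret $\widetilde O(T^{1-1/\alpha})$, with only logarithmic dependence on the number $K$ of actions. A matching lower bound for $K\ge T^{1-1/\alpha}$ shows that no fixed network, however large, improves this exponent.

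## 1 Introduction

In online learning with feedback graphs (Mannor and Shamir, 2011), a learner who plays one of $K$ actions also sees the losses of the adjacent actions. If the graphs have independence number at most $\alpha$, the regret after $T$ rounds drops from the bandit rate $\sqrt{KT}$ to roughly $\sqrt{\alpha T}$ (Alon et al., 2017). Learning thus becomes possible with far more actions than rounds.

The algorithms behind this bound divide each observed loss by the probability of observing it. To do so, they must know what the actions they did not play would have revealed. Cohen et al. (2016) proved that some such knowledge is necessary: if the graphs vary over time and stay hidden, the minimax regret is $\Theta(\sqrt{KT})$ even for constant $\alpha$.

Cesa-Bianchi, Cesari and Della Vecchia (2024) asked how feedback graphs interact with communication. In their model, randomly activated agents face common losses and a known feedback graph, and they share observations over a network. Let $Q$ be the expected number of active agents and $R_T$ their total regret. When messages reach every agent within $n$ rounds, their bound is
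$$
\frac{R_T}{Q}=\widetilde O\left(\sqrt{(n+1)T}+\Big(\frac{\alpha T}{Q}\Big)^{1/2}\right). \tag{1}
$$
Here communication improves the coefficient of $\sqrt T$, but an isolated agent could also learn.

In this work we show that, with hidden graphs, communication decides whether learning is possible. Fix $\alpha\ge2$, a connected network on a set $A$ of agents, and their activation probabilities, and let messages reach every agent. For undirected hidden graphs and $K\ge T$, we prove that the minimax regret is
$$
R_T^\star=\begin{cases}\Theta(T)&\text{if }|A|<\alpha,\\[2pt] \widetilde\Theta\big(T^{1-1/\alpha}\big)&\text{if }|A|\ge\alpha.\end{cases} \tag{2}
$$
So the independence number is the exact number of agents needed to learn. It also sets the exponent of the regret, and each of the rates $T^{1/2},T^{2/3},T^{3/4},\dots$ occurs.

More precisely, for $Q\ge\alpha$ our algorithm Exp3-Peel satisfies
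$$
\frac{R_T}{Q}=\widetilde O\left(\sqrt{(n+1)T}+\Big(\frac{\alpha T}{Q}\Big)^{1-1/\alpha}+2^\alpha\right). \tag{3}
$$
For fixed $\alpha$ and $n$, the dependence on both $T$ and $Q$ is optimal as soon as $K\ge Q^{1/\alpha}T^{1-1/\alpha}$. Table 1 compares this bound with earlier ones.

| | One agent | Connected network, $Q\ge\alpha$ |
|---|---|---|
| Known graph | $\sqrt{\alpha T}$ (Alon et al., 2017) | $\sqrt T+(\alpha T/Q)^{1/2}$ (Cesa-Bianchi et al., 2024) |
| Hidden graphs | $\sqrt{KT}$ (Cohen et al., 2016) | $\sqrt T+(\alpha T/Q)^{1-1/\alpha}$ (this work) |

*Table 1: Average regret, omitting logarithms, delays, and additive terms independent of $T$.*

The threshold at $\alpha$ agents persists when $T$ is much larger than $K$. Below it the regret is $\Theta(\sqrt{KT})$, and from $\alpha$ agents on it is smaller by a power of $K$. In this regime our bounds match for $\alpha\in\{2,3\}$. For $\alpha\ge4$ they leave a gap in the exponent of $K$.

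The main technical steps are Lemmas 1 and 2. Lemma 1 gives a loss estimator that never uses the probability of observing an action. It extracts, after the fact, a run of the greedy algorithm for a maximal independent set from the agents' simultaneous plays. The importance weight of that run can be computed from the feedback alone. Lemma 2 constructs unions of $\alpha$ cliques in which $\alpha-1$ simultaneous plays reveal nothing about the best action unless one of them is that action. The construction uses orthogonality graphs over $\mathbb F_2$ whose dimension is random and hidden.

## 2 Further related work

**Hidden graphs.** The closest work is that of Cohen et al. (2016). Their lower bound concerns one learner, directed graphs with independence number at most $9$, and $T\ge K^2$. We borrow their idea of correlating the loss of the best action with its incident edges. Already for one learner, Theorem 3 strengthens their bound to undirected graphs, $\alpha=2$, and all horizons.

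For stochastic losses, the same authors obtain $\widetilde O(\sqrt{\alpha T})$ regret by repeatedly playing an action that has not yet been observed. Our estimator removes neighborhoods in the same way. However, it must work within a single round, where no play can depend on the outcome of another. Kocák et al. (2016) handle adversarial losses when the hidden graphs follow an Erdős–Rényi model.

**Cooperation.** Cesa-Bianchi et al. (2019), Bar-On and Mansour (2019), and Yi and Vojnović (2023) study networks of nonstochastic bandit learners with common losses. Qiu et al. (2026) treat distributed bandits with local losses. These bandit bounds are polynomial in $K$ on a fixed network. Stochastic activations were studied for experts by Cesa-Bianchi et al. (2020). Several observations of one loss function are also known to help in bandit convex optimization (Agarwal et al., 2010).

**Rates and tools.** For a fixed feedback graph or a finite partial monitoring game, the only nontrivial exponents are $1/2$, $2/3$ and $1$ (Alon et al., 2015; Bartók et al., 2014). Other exponents occur in infinite games (Lattimore, 2022). The rates in (2) are compatible with these classifications because $K$ grows with $T$.

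Products of inverse probabilities are standard in the analysis of missing data (Robins et al., 1995). Downward-biased loss estimates were used with feedback graphs by Kocák et al. (2014). Lemma 2 rests on the duality between moment matching and polynomial approximation, as used for example by Wu and Yang (2019).

## 3 Notation and setting

Except in Appendix C, graphs are undirected, and every vertex has a self-loop. For a graph $G$, we write $\alpha(G)$ for its independence number and $\mathcal N^G(v)$ for the neighborhood of $v$, which includes $v$. The graph $G^n$ joins vertices at distance at most $n$, and $\mathcal N_n^G(v)=\mathcal N^{G^n}(v)$. For a distribution $p$ on $[K]$, let $p(U)=\sum_{i\in U}p(i)$. The notation $\widetilde O,\widetilde\Theta$ hides factors polylogarithmic in $K$ and $T$.

An instance consists of:

1. A connected **communication network** $N$ on a finite ordered set $A$ of agents, and a diffusion radius $n\ge0$.
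2. A number $K\ge2$ of **actions**, and an integer $\alpha\ge2$.
3. **Activation probabilities** $q(v)\in(0,1]$, with $Q=\sum_{v\in A}q(v)$.
4. **Losses** $\ell_t:[K]\to[0,1]$ and **feedback graphs** $F_t$ on $[K]$ with $\alpha(F_t)\le\alpha$, for $t\in[T]$, fixed in advance by an adversary.

Each agent $v$ knows $K,T,\alpha,n$ and the pairs $(u,q(u))$ for $u\in\mathcal N_n^N(v)$. Round $t$ proceeds as follows.

> 1. Each agent $v$ joins the active set $\mathcal A_t$ independently with probability $q(v)$.
> 2. The active agents simultaneously choose actions $I_t(v)$ and pay $\ell_t(I_t(v))$.
> 3. Each active agent sees $\mathcal L_t(v)=\{(i,\ell_t(i)):i\in\mathcal N^{F_t}(I_t(v))\}$.
> 4. It sends $(t,v,I_t(v),\mathcal L_t(v))$. An agent at distance $s\le n$ receives this message at the end of round $t+s$.

Nothing else about $F_t$ is revealed. Agents active in the same round face the same graph, just as they face the same losses.

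The *network regret* is
$$
R_T=\max_{i\in[K]}\mathbb E\left[\sum_{t=1}^T\sum_{v\in\mathcal A_t}\big(\ell_t(I_t(v))-\ell_t(i)\big)\right].
$$
The minimax regret $R_T^\star$ is the infimum over strategies of the supremum of $R_T$ over losses and graphs.

## 4 Upper bound

In this section $|A|\ge\alpha$. Except in Corollary 1, the radius $n$ is at least the diameter of $N$.

To see why cooperation helps, take $\alpha=2$ and two agents that are always active and sample from the same distribution $p$. The actions missed by the first agent form a known set $U$. Since $\alpha=2$, this set is a clique. Hence the second agent sees all of $U$ whenever it plays in $U$, and this happens with the known probability $p(U)$. Giving weight $1$ to losses outside $U$, and weight $1/p(U)$ to losses inside $U$ on that event, yields unbiased estimates. Our estimator iterates this step.

Partition $A$ into groups $G_1,\dots,G_\alpha$ such that $\sum_{v\in G_k}q(v)\ge\lambda$ for every $k$, where $\lambda>0$. Set $\mu=1+1/\lambda$. One can always take $\lambda=\min_vq(v)$.

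If $Q\ge\alpha$, one can take $\lambda=Q/(2\alpha)$, and then $\mu\le3$. To see this, let each agent with $q(v)\ge\lambda$ form its own group. Pack the others greedily, closing a group when its mass reaches $\lambda$. Since $q(v)\le1\le2\lambda$, each group has mass at most $2\lambda$, and the leftover mass is below $\lambda$. So at least $\alpha$ groups are formed, and any surplus can be merged into one of them.

Suppose the active agents sample independently from a distribution $p$ with full support. The probability that some active agent of $G_k$ plays in a nonempty set $U$ is
$$
\pi_k(U)=1-\prod_{v\in G_k}\big(1-q(v)p(U)\big)\ge1-e^{-\lambda p(U)}.
$$
Since $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
$$
\frac1{\pi_k(U)}\le1+\frac1{\lambda p(U)}\le\frac{\mu}{p(U)}. \tag{4}
$$

The following procedure turns the messages of one round, with hidden graph $F$, into weights $h:[K]\to[0,\infty)$.

> **Procedure Peel**$(p,\eta)$
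>
> Set $U_0=[K]$, $\omega_0=1$ and $h\equiv0$. For $k=1,\dots,\alpha$:
> 1. If no active agent of $G_k$ played in $U_{k-1}$, stop. Otherwise, let $J_k$ be the action of the first such agent.
> 2. Set $U_k=U_{k-1}\setminus\mathcal N^F(J_k)$ and $\omega_k=\omega_{k-1}/\pi_k(U_{k-1})$.
> 3. Set $h(i)=\min\{\omega_k,1/\eta\}$ for all $i\in U_{k-1}\setminus U_k$.

The procedure uses only neighborhoods of played actions, and $h(i)>0$ only if the loss of $i$ was observed. We handle delays by interleaving two copies of exponential weights, in the manner of Weinberger and Ordentlich (2002).

> **Algorithm 1: Exp3-Peel** (run by every agent, with learning rate $\eta$)
>
> Split time into blocks $B_1,B_2,\dots$ of length $d=n+1$, the last possibly shorter. For each block $b$:
> 1. Set $p_b(i)\propto\exp\big(-\eta\sum_{b'<b,\ b'\equiv b\ (\mathrm{mod}\ 2)}Y_{b'}(i)\big)$.
> 2. Whenever active during $B_b$, draw a fresh action from $p_b$.
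> 3. Once the messages of $B_b$ have arrived, compute $h_t$ by Peel$(p_b,\eta)$ for each $t\in B_b$, and set $Y_b(i)=\sum_{t\in B_b}\ell_t(i)h_t(i)$.

All messages of block $b$ arrive before block $b+2$ begins. The agents therefore compute the same distributions, whether or not they were active. They need no shared randomness.

The next lemma bounds the bias and the second moment of the weights together.

**Lemma 1.** *Let $\alpha(F)\le\alpha$, let $p$ have full support, and suppose that $\theta=\mu\eta\le2^{1-\alpha}$. Then $\mathbb E[h(i)]\le1$ for all $i$, and*
$$
\sum_{i}p(i)\Big(1-\mathbb E[h(i)]+\eta\,\mathbb E[h(i)^2]\Big)\le\theta+\frac4\lambda\,\theta^{1/(\alpha-1)}. \tag{5}
$$

*Proof.* Consider an ideal process that draws $J_k$ from $p(\cdot\mid U_{k-1})$ as long as $U_{k-1}\ne\varnothing$, and updates $U_k$ and $\omega_k$ by the same formulas. Denote its expectation by $\widetilde{\mathbb E}$ and its number of steps by $\tau$. The actions $J_1,\dots,J_\tau$ are distinct and pairwise nonadjacent, so $\tau\le\alpha$. Each action $i$ is removed at exactly one step $k$, and we set $\omega(i)=\omega_k$.

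Step $k$ of Peel involves only the group $G_k$, whose plays are independent of those of the earlier groups. Given the earlier steps, it is completed with probability $\pi_k(U_{k-1})$, and in that case $J_k$ has law $p(\cdot\mid U_{k-1})$. Thus, for every function $\varphi$,
$$
\mathbb E\big[\mathbb I\{\text{step $k$ is completed}\}\,\varphi(J_1,\dots,J_k)\big]
=\widetilde{\mathbb E}\left[\mathbb I\{k\le\tau\}\,\frac{\varphi(J_1,\dots,J_k)}{\omega_k}\right]. \tag{6}
$$
Summing over the step at which $i$ is removed gives, for $r\in\{1,2\}$,
$$
\mathbb E[h(i)^r]=\widetilde{\mathbb E}\left[\frac{\min\{\omega(i),1/\eta\}^r}{\omega(i)}\right].
$$
The first claim follows. Separating the cases $\omega(i)\le1/\eta$ and $\omega(i)>1/\eta$, we also see that the left side of (5) equals $\widetilde{\mathbb E}[C]$, where
$$
C=\sum_ip(i)\min\{1,\eta\,\omega(i)\}.
$$

We bound $C$ on every path of the ideal process. Let
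$$
u_k=p(U_k),\qquad z=\theta^{-1/(\alpha-1)}\ge2,\qquad x=\frac1{\lambda(z-1)}\le\frac2{\lambda z}.
$$
It suffices to show that $C\le\theta+2x$. This is trivial if $x\ge1$. Otherwise, let $\kappa\in[\tau]$ be the first index with $u_\kappa\le x$. By (4), we have $\omega_1\le\mu$, and $\omega_k\le z\,\omega_{k-1}$ for $2\le k\le\kappa$. Also by (4), $(\omega_k-\omega_{k-1})u_{k-1}\le\omega_{k-1}/\lambda$. Summation by parts yields
$$
\begin{aligned}
\sum_{k=1}^\kappa\omega_k(u_{k-1}-u_k)
&\le1+\sum_{k=1}^\kappa(\omega_k-\omega_{k-1})u_{k-1}
\le1+\frac1\lambda\sum_{k=0}^{\kappa-1}\omega_k\\
&\le\mu+\frac\mu\lambda\sum_{k=1}^{\alpha-1}z^{k-1}
\le\mu\big(1+xz^{\alpha-1}\big).
\end{aligned}
$$
The actions in $U_\kappa$ contribute at most $x$ to $C$. Hence $C\le x+\theta(1+xz^{\alpha-1})=\theta+2x$. ∎

**Theorem 1.** *Let $L=\mu\ln K$ and $d=n+1$. Run Exp3-Peel with $\eta=\theta/\mu$, where*
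$$
\theta=\min\left\{\sqrt{\frac{L}{dT}},\ \Big(\frac{\lambda L}{T}\Big)^{1-1/\alpha},\ 2^{1-\alpha}\right\}.
$$
*Then*
$$
\frac{R_T}Q\le3\sqrt{dLT}+6L^{1/\alpha}\Big(\frac T\lambda\Big)^{1-1/\alpha}+2^\alpha L.
$$
*In particular, (3) holds when $Q\ge\alpha$.*

*Proof.* Fix an action $i^\star$. Since activations are independent of the past, the regret against $i^\star$ equals
$$
Q\ \mathbb E\sum_b\sum_{t\in B_b}\big(\langle p_b,\ell_t\rangle-\ell_t(i^\star)\big).
$$
Apply the standard inequality for exponential weights with nonnegative losses to the even and odd blocks separately. This gives
$$
\sum_b\big(\langle p_b,Y_b\rangle-Y_b(i^\star)\big)\le\frac{2\ln K}\eta+\frac\eta2\sum_b\sum_ip_b(i)Y_b(i)^2. \tag{7}
$$
Let $\mathbb E_b$ be the expectation given all rounds before block $b$. Under this conditioning, $p_b$ is fixed and the vectors $(h_t)_{t\in B_b}$ are independent. Since $\mathbb E_b[h_t(i)]\le1$ and losses lie in $[0,1]$,
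$$
\begin{aligned}
\mathbb E_b[Y_b(i^\star)]&\le\sum_{t\in B_b}\ell_t(i^\star),\\
\sum_{t\in B_b}\langle p_b,\ell_t\rangle&\le\mathbb E_b\langle p_b,Y_b\rangle+\sum_{t\in B_b}\sum_ip_b(i)\big(1-\mathbb E_b[h_t(i)]\big),\\
\mathbb E_b[Y_b(i)^2]&\le(d-1)|B_b|+\sum_{t\in B_b}\mathbb E_b[h_t(i)^2].
\end{aligned} \tag{8}
$$
Combining (7), (8) and Lemma 1, and using $\eta\le\theta$, we obtain
$$
\frac{R_T}Q\le\frac{2L}\theta+\theta dT+\frac{4T}\lambda\theta^{1/(\alpha-1)}.
$$
The first term is at most $2\sqrt{dLT}+2L^{1/\alpha}(T/\lambda)^{1-1/\alpha}+2^\alpha L$. The second is at most $\sqrt{dLT}$, and the third is at most $4L^{1/\alpha}(T/\lambda)^{1-1/\alpha}$. ∎

Observations need not cross the whole network. The next result uses centers and followers, as in Bar-On and Mansour (2019). Let $Q_n(v)=\sum_{u\in\mathcal N_n^N(v)}q(u)$.

**Corollary 1.** *Let $n$ be any radius such that $Q_n(v)\ge\alpha$ for all $v$. Suppose that the agents know $N$ and $q$, and may also broadcast distributions within radius $n$. Then they can guarantee*
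$$
\frac{R_T}Q=\widetilde O\left(\sqrt{(n+1)T}+\Big(\frac{\alpha\cdot\alpha(N^n)\,T}Q\Big)^{1-1/\alpha}+2^\alpha\right).
$$

*Proof.* Scan the agents in decreasing order of $Q_n$. Make an agent a center if its $n$-neighborhood is disjoint from those of all earlier centers. If $v$ lies in the $n$-neighborhood of a center, let $c(v)$ be that center. Every other agent $v$ has a center $c(v)$ within distance $2n$ such that $Q_n(c(v))\ge Q_n(v)$.

Each center runs Exp3-Peel on the messages of its own $n$-neighborhood, and each agent $v$ samples from the distributions of $c(v)$. Blocks of length $d=3n+2$ leave time to collect the messages and to deliver the new distribution in two broadcasts. The proof of Theorem 1 then bounds the regret of $v$ by $q(v)$ times the right side of (3), with $Q_n(c(v))$ in place of $Q$.

There are at most $\alpha(N^n)$ centers. Moreover, $\sum_vq(v)/Q_n(v)\le\alpha(N^n)$ (Cesa-Bianchi et al., 2024, Lemma 3). Hence $\sum_vq(v)/Q_n(c(v))\le2\alpha(N^n)$, and Jensen's inequality gives the claim. ∎

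When $T$ is very large compared with $K$, bandit algorithms improve on Theorem 1. A variant of Exp3-Peel, analyzed in Appendix B, shows that $\alpha$ agents still gain from side observations in this regime.

**Theorem 2.** *In the setting of Theorem 1, there is an algorithm with*
$$
\frac{R_T}Q=O\left(\sqrt{\big(n+\alpha\mu^3K^{1-2^{2-\alpha}}\big)\,T\ln(KT)}\right).
$$

## 5 Lower bound

Our lower bounds hold even for a central controller that sees the current active set and all past feedback, and chooses the actions of all active agents. They therefore cover arbitrary messages, shared randomness, and any diffusion radius.

We need a way to lower the mean loss of an action without changing what a few other actions reveal about it. The next lemma, proved in Appendix A, provides one.

**Lemma 2.** *For every integer $a\ge1$ there are a constant $\gamma_a>0$ and a finite family $(H_m,f_m)_{m\in D}$ with the following properties. Each $H_m$ is a graph whose finite vertex set $X_m$ is a union of $a$ cliques, and $f_m:X_m\to[-1,1]$.*

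*Given any finite set $V$, draw $m$ uniformly from $D$, and then draw types $(s_i)_{i\in V}$ independently and uniformly from $X_m$. Let $H$ be the graph on $V$ that joins $i$ and $j$ when $s_i$ and $s_j$ are adjacent in $H_m$. Then, for every $i\in V$:*

*(a) $\mathbb E[f_m(s_i)]=\gamma_a$.*

*(b) For every $P\subseteq V\setminus\{i\}$ with $|P|\le a-1$,*
$$
\mathbb E\Big[f_m(s_i)\ \Big|\ \big(\mathcal N^H(j)\big)_{j\in P}\Big]=0
\quad\text{on the event}\quad i\in\bigcup_{j\in P}\mathcal N^H(j).
$$

**Theorem 3.** *For every $\alpha\ge2$ there is $c_\alpha>0$ such that the following hold for all networks, activation probabilities, $K\ge2$ and $T\ge1$.*

*(i) If $|A|<\alpha$, then*
$$
\frac{R_T^\star}Q\ge c_\alpha\min\Big\{T,\sqrt{KT/Q}\Big\}.
$$

*(ii) For any number of agents, with $\bar Q=\max\{1,Q\}$,*
$$
\frac{R_T^\star}Q\ge c_\alpha\left(\sqrt T+\min\left\{\Big(\frac T{\bar Q}\Big)^{1-\frac1\alpha},\ \sqrt{\frac T{\bar Q}\Big(\frac K{\bar Q}\Big)^{1-\frac1{\alpha-1}}}\right\}\right).
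$$

*Proof.* Fix parameters $a\ge1$, $x\in(0,1]$ and $\varepsilon\in(0,1/4]$.

**The environments.** Rounds are generated independently. In round $t$, each action is *marked* independently with probability $x$. The set $V_t$ of marked actions carries the random graph of Lemma 2, with a fresh $m$ and fresh types. The unmarked actions form a clique with no edges to $V_t$. This defines $F_t$. We always have $\alpha(F_t)\le a+1$, and $\alpha(F_t)\le a$ if $x=1$.

Under $\mathbb P_0$, all losses are fair coins, independent of each other and of the graphs. Under $\mathbb P_i$, for $i\in[K]$, there is one change: when $i\in V_t$, the loss $\ell_t(i)$ is Bernoulli with mean $\frac12-\varepsilon f_m(s_i)$. By Lemma 2(a), action $i$ then has mean loss $\frac12-\gamma_a\varepsilon x$.

We bound from below the regret averaged over $\mathbb P_1,\dots,\mathbb P_K$, so we may assume that the controller is deterministic. We also reveal $V_t$ to it after round $t$. Let $P_t$ be the set of actions played in round $t$. It is independent of the graph and losses of that round.

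Let $\phi$ be an upper bound on $\mathbb P_0(|P_t\cap V_t|\ge a)$ for all $t$. A union bound over sets of $a$ agents shows that $\phi=(Qx)^a$ is valid. If $|A|<a$, then $\phi=0$ is valid.

**Information.** Define
$$
Z_i=\sum_{t=1}^T\mathbb E\Big[\,\big|\{v\in\mathcal A_t:I_t(v)=i\}\big|\ \Big|\ \text{transcript before round }t\Big].
$$
Each expectation is over $\mathcal A_t$ alone. So $Z_i$ is the same nonnegative function of the transcript in all environments, and $\sum_iZ_i=QT$.

Reveal round $t$ in this order: the active set, the set $V_t$, the neighborhoods of the played actions, the observed losses other than $\ell_t(i)$, and finally $\ell_t(i)$ if it is observed. Only the last item can have different conditional laws under $\mathbb P_0$ and $\mathbb P_i$. Under $\mathbb P_i$, its conditional mean is $\frac12$ if $i\notin V_t$, and otherwise it is
$$
\tfrac12-\varepsilon\,\mathbb E\Big[f_m(s_i)\ \Big|\ P_t,\ V_t,\ \big(\mathcal N^{F_t}(j)\big)_{j\in P_t\cap V_t}\Big].
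$$
A marked action can only be observed from marked actions. By Lemma 2(b), the mean is therefore $\frac12$ unless one of two events occurs:

- $i\in V_t$ and $i\in P_t$. Under $\mathbb P_0$ this has probability $x\,\mathbb P_0(i\in P_t)$.
- $i\in V_t$, $i\notin P_t$ and $|P_t\cap V_t|\ge a$. Under $\mathbb P_0$ this has probability at most $x\phi$.

On these events the conditional relative entropy is at most $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$. By the chain rule, the laws of the transcript satisfy
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le4\varepsilon^2x\big(\mathbb E_0[Z_i]+\phi T\big).
$$

**Regret.** Since $0\le Z_i\le QT$, the inequalities of Pinsker and Jensen give
$$
\frac1K\sum_i\mathbb E_i[Z_i]\le QT\left(\frac1K+\sqrt{2\varepsilon^2xT\Big(\frac QK+\phi\Big)}\right).
$$
The expected regret against $i$ under $\mathbb P_i$ is $\gamma_a\varepsilon x\,(QT-\mathbb E_i[Z_i])$. Some fixed sequence of losses and graphs does at least as badly as the average. Provided that $\alpha(F_t)\le\alpha$, we conclude that
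$$
\varepsilon^2xT\Big(\frac QK+\phi\Big)\le\frac1{32}
\quad\Longrightarrow\quad
\frac{R_T^\star}Q\ge\frac{\gamma_a}4\,\varepsilon xT. \tag{9}
$$

**Parameters.** For (i), apply (9) with $a=\alpha$, $x=1$, $\phi=0$ and $\varepsilon=\frac18\min\{1,\sqrt{K/(QT)}\}$.

For (ii), take $a=\alpha-1$ and
$$
y=\max\Big\{(\bar Q/T)^{1/\alpha},\ (\bar Q/K)^{1/(\alpha-1)}\Big\},\qquad
x=\frac y{\bar Q},\qquad
\varepsilon=\frac18\sqrt{\frac{\bar Q}{Ty^\alpha}}.
$$
Then $x\le1$ and $\varepsilon\le1/8$. Both $Q/K$ and $\phi=(Qx)^{\alpha-1}$ are at most $y^{\alpha-1}$. So (9) applies and gives
$$
\frac{R_T^\star}Q\ge\frac{\gamma_{\alpha-1}}{32}\sqrt{\frac T{\bar Q}\,y^{2-\alpha}}.
$$
This square root equals the minimum in the statement.

Finally, take complete graphs and independent fair losses. Every play has mean loss $\frac12$, while the best action in hindsight has expected total loss at most $T/2-c\sqrt T$ for an absolute constant $c>0$. Thus $R_T^\star/Q\ge c\sqrt T$. Averaging the two lower bounds proves (ii). ∎

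Part (i) is tight up to a factor depending on $\alpha$. If each agent runs a minimax bandit algorithm (Audibert and Bubeck, 2009) on its own active rounds, then $R_T=O\big(\sum_v\sqrt{Kq(v)T}\big)=O(\sqrt{\alpha QKT})$.

Theorems 1 and 3 together prove (2) and the optimality claim following (3). With Theorem 2, they settle all pairs $(K,T)$ for $\alpha\le3$. On a fixed network of at least $\alpha$ agents, with $n$ at least its diameter, the minimax regret is $\widetilde\Theta(\sqrt T)$ for $\alpha=2$ and $\widetilde\Theta\big(\min\{T^{2/3},K^{1/4}\sqrt T\}\big)$ for $\alpha=3$.

## 6 Conclusions

With hidden undirected feedback graphs of independence number at most $\alpha$, exactly $\alpha$ communicating agents are needed to improve on the bandit rate. For large action sets, their minimax regret is $\widetilde\Theta(T^{1-1/\alpha})$. Appendix C shows that the same holds for directed graphs if $\alpha$ bounds the size of acyclic induced subgraphs. It also shows that a bound on the independence number is then insufficient.

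We leave two questions open. First, for $\alpha\ge4$ and $T$ much larger than $K$, our bounds place the regret between $\sqrt{K^{1-1/(\alpha-1)}T}$ and $\sqrt{K^{1-2^{2-\alpha}}T}$, and we do not know the correct exponent. Second, the constant $c_\alpha$ comes from a duality argument and is not explicit. A quantitative form of Lemma 2 would be needed to treat $\alpha$ growing with $T$.

## A Proof of Lemma 2

For $a=1$, property (b) is vacuous, and a single vertex with $f\equiv1$ suffices. Assume $a\ge2$.

**The graphs.** For $m\ge1$, a type $s=(c,\xi)\in X_m$ consists of a color $c\in[a]$ and vectors $\xi_{c',r}\in\mathbb F_2^m$, indexed by $c'\in[a]\setminus\{c\}$ and $r\in[a-1]$. Two types $(c,\xi)$ and $(c',\xi')$ are adjacent in $H_m$ if
$$
c=c'\qquad\text{or}\qquad\langle\xi_{c',r},\xi'_{c,r}\rangle=0\ \text{ for all }r\in[a-1].
$$
This relation is symmetric, and each color class is a clique.

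The *profile* $e(s)\in\{0,\dots,a-1\}^a$ of a type of color $c$ has $e_c=0$. For $c'\ne c$, the entry $e_{c'}$ counts the nonzero vectors among $\xi_{c',1},\dots,\xi_{c',a-1}$. For every $m$, the set of profiles that occur is
$$
\mathcal E=\big\{e\in\{0,\dots,a-1\}^a:\ \min_ce_c=0\big\}.
$$

It suffices to prove (b) when $|P|=a-1$. For a smaller $P$, add new elements to both $V$ and $P$. The event in (b) can only grow, and the tower rule gives the claim for the original sets.

**Step 1: a finite summary of the types in $P$.** Write $s_j=(c_j,\xi^j)$ for $j\in P$, and $P_c=\{j\in P:c_j=c\}$. The *configuration* $\sigma$ of $(s_j)_{j\in P}$ records the colors, the adjacencies within $P$, and the spaces of linear relations
$$
W_{c,c',r}=\Big\{\zeta\in\mathbb F_2^{P_c}:\ \sum_{j\in P_c}\zeta_j\,\xi^j_{c',r}=0\Big\},\qquad c\ne c',\ r\in[a-1].
$$
Configurations lie in a finite set $\Sigma$ that does not depend on $m$. The *pattern* of another type is the set of $j\in P$ to which it is adjacent.

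Fix $m$ and $(s_j)_{j\in P}$, and draw a uniform type $(c',\xi)$. Given $c'$, consider the vectors
$$
\big(\langle\xi^j_{c',r},\xi_{c,r}\rangle\big)_{j\in P_c},\qquad c\ne c',\ r\in[a-1].
$$
They are independent, and each is uniform on the image of the corresponding linear map, which is $W_{c,c',r}^\perp$. Together with the colors, they determine the pattern. So the conditional law of the pattern depends only on $\sigma$. In particular, it does not depend on $m$.

**Step 2: large dimension.** Let $(s_j)_{j\in P}$ be independent and uniform on $X_m$. Independently, let $s$ be uniform among the types with profile $e$. For $\sigma\in\Sigma$ and nonempty $S\subseteq P$, define
$$
w_{m,e}(\sigma,S)=\mathbb P\big(\text{the configuration is $\sigma$ and the pattern of $s$ is $S$}\big).
$$
We claim that there is a distribution $\nu$ on $\Sigma$, independent of $e$, such that
$$
\lim_{m\to\infty}w_{m,e}(\sigma,S)=\nu(\sigma)\prod_{j\in S}2^{-e_{c_j}}\prod_{j\in P\setminus S}\big(1-2^{-e_{c_j}}\big), \tag{10}
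$$
where the colors $c_j$ are those recorded in $\sigma$.

Condition on all colors and on which vectors of $s$ are zero. At most $a^3$ other vectors appear in $s$ and $(s_j)_{j\in P}$. They are independent, and each is uniform on $\mathbb F_2^m$ or on $\mathbb F_2^m\setminus\{0\}$. With probability tending to one, they are linearly independent. A uniform vector has independent fair inner products with any linearly independent family. Revealing the vectors one at a time therefore shows that the inner products of distinct vectors converge jointly to independent fair bits.

In the limit, all the spaces $W_{c,c',r}$ are trivial, and different adjacencies depend on disjoint sets of bits. Two members of $P$ with different colors are adjacent with probability $2^{1-a}$. The type $s$ is adjacent to $s_j$ with probability $2^{-e_{c_j}}$, including when their colors agree. This proves (10).

**Step 3: the origin is an affine combination of the vectors $w_{m,e}$.** These vectors lie in one finite-dimensional real space. Suppose the origin is not in their affine hull. Then there is a linear functional, with coefficients $g(\sigma,S)$, that equals $1$ on every $w_{m,e}$. Define
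$$
\Phi(z_1,\dots,z_a)=\sum_{\sigma}\sum_{S\ne\varnothing}g(\sigma,S)\,\nu(\sigma)\prod_{j\in S}z_{c_j}\prod_{j\in P\setminus S}(1-z_{c_j}).
$$
This polynomial has total degree at most $|P|=a-1$. Since every $S$ is nonempty, $\Phi(0)=0$. By (10),
$$
\Phi(2^{-e_1},\dots,2^{-e_a})=1\qquad\text{for all }e\in\mathcal E.
$$

Fix $c\in[a]$. On the hyperplane $z_c=1$, the polynomial $\Phi-1$ vanishes on a product grid with $a$ points in each remaining coordinate. Its degree is below $a$, so it vanishes on the whole hyperplane. Hence $\Phi-1$ is divisible by each $1-z_c$, and so by $\prod_{c=1}^a(1-z_c)$. This product has degree $a$, which forces $\Phi\equiv1$ and contradicts $\Phi(0)=0$.

There are therefore a finite set $D$ of dimensions and real numbers $\beta_{m,e}$, for $m\in D$ and $e\in\mathcal E$, such that
$$
\sum_{m,e}\beta_{m,e}=1,\qquad\sum_{m,e}\beta_{m,e}\,w_{m,e}=0. \tag{11}
$$

**Step 4: the functions $f_m$.** Let $\chi_m(e)>0$ be the fraction of types in $X_m$ with profile $e$. Set
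$$
f_m(s)=\gamma_a\,|D|\,\frac{\beta_{m,e(s)}}{\chi_m(e(s))},
$$
with $\gamma_a>0$ small enough that $|f_m|\le1$ for all $m\in D$. These choices depend only on $a$.

The first identity in (11) gives (a). Let $S_i$ be the pattern of $s_i$. The second identity gives
$$
\mathbb E[f_m(s_i)\mid\sigma,S_i]=0\qquad\text{whenever }S_i\ne\varnothing.
$$
By Step 1, given $\sigma$, the patterns of the elements of $V\setminus(P\cup\{i\})$ are jointly independent of $\big(m,(s_j)_{j\in P},s_i\big)$. Conditioning on them as well leaves this expectation unchanged. Together with $\sigma$ and $S_i$, they determine $(\mathcal N^H(j))_{j\in P}$. The tower rule now gives (b). ∎

**Example.** For $a=2$, a type has a single vector and $P=\{j\}$. Average over colors, and consider the probabilities that $s$ is adjacent to $s_j$ with $\xi^j=0$ and with $\xi^j\ne0$. They are $(2^{-m},1-2^{-m})$ if the vector of $s$ is zero, and $(2^{-m},\frac34-2^{-m})$ otherwise. Dimensions $2$ and $3$ give an instance of (11):
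$$
4\big(\tfrac18,\tfrac58\big)-2\big(\tfrac18,\tfrac78\big)-\big(\tfrac14,\tfrac34\big)=(0,0),\qquad 4-2-1=1.
$$

## B Proof of Theorem 2

We replace clipping by a bandit estimate on the actions that remain. We control that estimate by adding a logarithmic barrier to the entropy, a combination also used by Bubeck et al. (2018).

**The weights.** Let $\rho=\mu^{-2}K^{2^{2-\alpha}}$. Run Peel without clipping, and call the resulting weights $h'$. Add the following halting rule before each step $k$ with $2\le k\le\alpha-1$. If $\omega_{k-1}p(U_{k-1})\le1/\rho$, set
$$
h''(i)=\frac{\omega_{k-1}}{\pi_k(\{i\})}
$$
for each $i\in U_{k-1}$ played by an active agent of $G_k$, and halt. All other values of $h''$ are zero. Let $h=h'+h''$. The two summands have disjoint supports.

Identity (6) remains valid if the ideal process obeys the same halting rule. So $\mathbb E[h'(i)]$ is the probability that the ideal process removes $i$, and $\mathbb E[h''(i)]$ is the probability that it halts with $i$ remaining. Hence $\mathbb E[h(i)]=1$. By (4), (6) and the halting condition,
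$$
\mathbb E\sum_ip(i)^2h''(i)^2\le\mu\,\widetilde{\mathbb E}\sum_k\mathbb I\{\text{halt just before step }k\}\,\omega_{k-1}p(U_{k-1})\le\frac\mu\rho. \tag{12}
$$

Each completed step $k$ with $2\le k\le\alpha-1$ satisfies $\omega_k\le\mu\omega_{k-1}/p(U_{k-1})\le\mu\rho\,\omega_{k-1}^2$. Since $\omega_1\le\mu$, induction gives
$$
\mu\rho\,\omega_k\le(\mu^2\rho)^{2^{k-1}}\le K\qquad\text{for }1\le k\le\alpha-1.
$$
Also $\mu\rho\,\omega_0\le K$. Using (4) and (6) again, with sums over the completed steps,
$$
\mathbb E\sum_ip(i)h'(i)^2\le\widetilde{\mathbb E}\sum_k\omega_k\,p(U_{k-1})\le\widetilde{\mathbb E}\sum_k\mu\,\omega_{k-1}\le\frac{\alpha K}\rho. \tag{13}
$$

**The update.** In Algorithm 1, replace exponential weights by follow-the-regularized-leader with
$$
\Psi(p)=\sum_i\psi(p(i)),\qquad\psi(y)=\frac{y\ln y}\eta-\frac{\ln y}{\eta'}.
$$
For each parity of blocks and each distribution $p^\circ$ with full support, the standard bound (Lattimore and Szepesvári, 2020, Theorem 28.5) is
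$$
\sum_b\langle p_b-p^\circ,Y_b\rangle\le\Psi(p^\circ)-\min_p\Psi(p)+\sum_b\Big(\langle p_b-p_{b+2},Y_b\rangle-D_\Psi(p_{b+2},p_b)\Big),
$$
where the minimum is over the simplex and $D_\Psi$ is the Bregman divergence.

Consider coordinate $i$ of a term in the last sum. It is nonpositive if $p_{b+2}(i)\ge p_b(i)$, because $Y_b\ge0$. Otherwise, since $\psi''$ is decreasing, it is at most
$$
\frac{Y_b(i)^2}{2\psi''(p_b(i))}\le\frac12\,Y_b(i)^2\min\big\{\eta\,p_b(i),\ \eta'p_b(i)^2\big\}.
$$

Let $p^\circ$ mix the point mass at the best action with the uniform distribution, giving the latter weight $1/T$. Its total loss exceeds that of the best action by at most $1$, and
$$
\Psi(p^\circ)-\min_p\Psi(p)\le\frac{\ln K}\eta+\frac{K\ln(KT)}{\eta'}.
$$
Apply the last line of (8). Use $\eta'p_b(i)^2$ for the terms involving $h''$, and $\eta\,p_b(i)$ for the rest. With unbiasedness, (12) and (13), we get
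$$
\frac{R_T}Q\le1+\frac{2\ln K}\eta+\frac{2K\ln(KT)}{\eta'}+\frac T2\left(\eta\Big(n+\frac{\alpha K}\rho\Big)+\frac{\eta'\mu}\rho\right).
$$
Since $K/\rho=\mu^2K^{1-2^{2-\alpha}}$, optimizing $\eta$ and $\eta'$ proves the theorem. ∎

## C Directed graphs

Now let the graphs be directed, with all self-loops, and let an action reveal its out-neighborhood.

In the ideal process of Lemma 1, no arc goes from an earlier action $J_k$ to a later one. The selected actions therefore induce an acyclic subgraph, ignoring self-loops. Our upper bounds used the independence number only to ensure that $\tau\le\alpha$. They thus hold whenever all acyclic induced subgraphs have at most $\alpha$ vertices, a parameter that Alon et al. (2017) used for disclosed graphs. This class contains the undirected graphs with independence number at most $\alpha$, so Theorem 3 applies to it as well.

The next result shows that the independence number cannot replace this parameter.

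**Proposition 1.** *For every number $M$ of agents there is $c'_M>0$ such that, with hidden directed graphs of independence number $1$,*
$$
R_T^\star/Q\ge c'_M\min\big\{T,\sqrt{KT/Q}\big\}.
$$

*Proof.* Give each action $i$ an independent value $z_i$, uniform on a fixed set of $M+1$ points of $[\frac12,1]$. Draw a uniformly random tournament, and then add each arc $j\to i$ independently with probability $2z_i-1$. The resulting graph has independence number $1$.

Fix a set $P$ of at most $M$ actions and an action $i\notin P$. Given $z_i$, the arcs from $P$ to $i$ are present independently with probability $z_i$. These arcs and $z_i$ are jointly independent of all other arcs starting in $P$.

By Lagrange interpolation, there are $\gamma>0$ and a function $f$ with $|f|\le1$ such that $\mathbb E[f(z_i)g(z_i)]=\gamma g(0)$ for every polynomial $g$ of degree at most $M$. Taking $g\equiv1$ gives property (a) of Lemma 2. Taking $g(z)=z^{|S|}(1-z)^{|P|-|S|}$ for nonempty $S\subseteq P$ gives property (b) for all $|P|\le M$. The proof of Theorem 3(i), with $x=1$ and $\phi=0$, now applies unchanged. ∎
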